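# Random Connectivity Probes Map Outages at the Information Rate on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many customers must be checked before we know who has lost service? We study this question for arbitrary undirected networks whose links fail independently given a disaster scenario. Suppose that some procedure, with unlimited computation and any measurements it likes, uses $m$ bits of information to classify all but an $\varepsilon$ fraction of the demand nodes. We prove that a polynomial-time nearest-neighbor rule with $k$ random connectivity probes then has error $O(\varepsilon+(m+1)/k)$. The constant is absolute, and the rate is optimal. An unknown scenario only adds its entropy to $m$. The result extends to failures of bounded-degree nodes and, with an extra factor $\log(1/\varepsilon)$ in the number of probes, to probes that report only serviced nodes. The proof rests on a new splitting-off theorem for percolation on general graphs.

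## I. Introduction

**Motivation.** After a disaster, a utility knows its network and the fragility of its components, but it hears from few of its customers. Rodríguez et al. [1] asked how to reconstruct the state of the network from such *connectivity probes*. They proposed a Minimum Description Length (MDL) objective and a greedy heuristic, and evaluated them on simulated earthquakes. Their work leaves open how accurately an efficient algorithm can map the outage.

The Bayes-optimal map is defined by posterior connection probabilities, which are #P-hard to compute even without observations [2]. The guarantees we know for efficient algorithms on general graphs scale with the size of the failed cut (Section V).

**Why measure an outage in bits?** The number of failures says little about the difficulty of the problem. Replace every link by a large transshipment subnetwork of the same reliability. The number of failures can grow without bound, yet the distribution of the serviced set does not change.

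A more intrinsic measure is the number $m$ of bits needed to describe the serviced set with error $\varepsilon$. Given the list of all such descriptions, an exhaustive MDL search attains error of order $\varepsilon+m/k$ from $k$ probes [3]. The list is exponentially long, however, and the operator does not have it. We show that pairwise statistics from simulations give the same rate on every network.

**Contributions.**

1. *An optimal rate in polynomial time.* Each demand node copies the answer of the probed node that agrees with it most often in simulation. The error is $O(\varepsilon+(m+1)/k)$, simultaneously for all achievable pairs $(m,\varepsilon)$ (Theorem 2). There is no dependence on the topology, the failure probabilities or the size of the network.
2. *One-sided probes and node failures.* Theorem 3 treats the sampling model of [1], in which only serviced nodes report. Both theorems cover node failures, which [1] left to future work, at a cost quadratic in the degree.
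3. *Splitting off for percolation.* Every random network can be replaced by a weighted graph on any chosen terminals. Its degrees dominate the terminals' connection probabilities, and its cuts are at most a constant times the description length of the corresponding disconnections (Theorem 1).

Our guarantees concern the serviced set. Connectivity probes do not determine the entire failure set, because a redundant link can fail without affecting anyone [1].

## II. Preliminaries

### A. Context and Setup

A network $G$ has a finite node set $V$ and a finite family $E$ of *components*. A component is a set of at most $r$ nodes, where $r\ge2$, and it joins those nodes when it works. Ordinary links give $r=2$.

To let a node $x$ of degree $\Delta$ fail, give each incident link a private endpoint, and add one component consisting of $x$ and these endpoints. This component has size $\Delta+1$.

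We join all supply nodes to an extra node $s$ by links that never fail. The $n$ demand nodes form the set $V_D$, and there may be any number of transshipment nodes. The working components partition $V$ into *clusters*. We write $X\leftrightarrow Y$ if some cluster meets both $X$ and $Y$, and $X\nleftrightarrow Y$ otherwise. The *serviced set* is
$$S=\{v\in V_D: v\leftrightarrow s\}.$$

### B. Failure Model

We use the model of [1]. A scenario $o\in\mathcal O$ is drawn with probability $p(o)>0$. Each component $e$ then fails independently with probability $F(e\mid o)$. The algorithm knows $G$, $p$ and $F$, but not $o$. Entropy $H$ and mutual information $\mathrm{MI}$ are measured in nats.

For a fixed scenario we use two correlation inequalities. The BK inequality [4] says that the probability that several increasing events occur on disjoint sets of components is at most the product of their probabilities. For the second, let $C_X$ be the set of working components in the clusters that meet $X$.

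**Lemma 1** (van den Berg, Häggström and Kahn). *Suppose that all failure probabilities are positive, and let $X,Y\subseteq V$ be disjoint. Conditionally on $X\nleftrightarrow Y$, any two functions of $(C_X,C_Y)$ that are nondecreasing in $C_X$ and nonincreasing in $C_Y$ have nonnegative covariance.*

For $r=2$ this is [5, Theorems 1.5 and 2.1]. Their proof works for every $r$, and we give it in the Appendix.

## III. Formulation and Approach

### A. Connectivity Probes

A *two-sided probe* picks a uniformly random demand node, independently of everything else, and reveals whether it is serviced. With *one-sided probes* at rate $\gamma$, each serviced node reports independently with probability $\gamma$, and only the set $Q$ of reports is seen. The latter is the model of [1].

The error of a random set $T\subseteq V_D$ is
$$\operatorname{err}(T)=\mathbb E\,|T\triangle S|/n .$$

### B. Joint Probes and Description Length

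A *reference map* is any random set $T\subseteq V_D$ jointly distributed with the disaster. Its *cost* is $m=\mathrm{MI}(S;T\mid o)$.

For example, consider a procedure that is told $o$ and asks at most $j$ adaptive yes/no questions. These may be connectivity probes, inspections of components, or arbitrary questions about the failure set. Given $o$ and its random bits, the procedure has at most $2^j$ outputs, so $m\le j\ln2$. The same bound holds if $T$ has a prefix code of expected length $j$ bits.

**Formal Problem Statement.** *Given the network, its failure model and random connectivity probes, compute in polynomial time a map $\hat S$ whose error competes with that of every reference map of small cost.*

### C. Algorithm

Define the disagreement distance
$$d_o(u,v)=\Pr(\text{exactly one of }u,v\text{ is in }S\mid o).$$
Estimate it by the frequency $\hat d_o$ in $\lceil\eta^{-2}\ln(2n^2)\rceil$ simulations of scenario $o$. Hoeffding's maximal inequality gives
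$$\mathbb E\max_{u,v}|\hat d_o(u,v)-d_o(u,v)|\le\eta. \tag{1}$$

> **Algorithm NearestProbeMap.** Input: $2k$ two-sided probes.
>
> 1. Compute every $\hat d_o$ with $\eta=1/k$.
> 2. For each $o$, form a map $T_o$ by giving each demand node the status of its $\hat d_o$-nearest node among the first $k$ probes.
> 3. Let $X_o$ be the number of mistakes of $T_o$ on the last $k$ probes.
> 4. Return the $T_o$ that minimizes $X_o+\ln(1/p(o))$.

A simulation is one graph search, so the running time is polynomial in the input size and $k$. The algorithm is given neither $m$ nor $\varepsilon$.

## IV. Analysis

We must show that demand nodes can be far from one another only if $S$ is expensive to describe. In Sections IV-A to IV-C we fix a scenario and omit it from the notation. For a set $R$ of *terminals* and $v\in R$, put
$$\theta_v=\Pr(v\leftrightarrow R\setminus\{v\}).$$

### A. Splitting Off

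The next lemma is a product form, for a set $B$, of a lemma that Kozma and Nitzan proved for a single node [6, Lemma 2]. The proof adapts theirs.

**Lemma 2.** *Suppose that all failure probabilities are positive, and let $R,B\subseteq V$. For $u\in R$ define*
$$b(u)=\begin{cases}1,&u\in B,\\ \Pr(u\leftrightarrow B,\ u\nleftrightarrow R\setminus\{u\}),&u\notin B.\end{cases}$$
*Then for every $U\subseteq R$,*
$$\Pr(U\nleftrightarrow B\mid U\nleftrightarrow R\setminus U)\le\prod_{u\in U}(1-b(u)).$$

*Proof.* If $U$ meets $B$, the left side is zero. Otherwise write $U=\{u_1,\dots,u_j\}$. Let $D$ be the event that each $u_i$ is the only terminal in its cluster. All conditioning events below have positive probability, since they hold when every component fails.

The events $\{U\nleftrightarrow B\}$ and "no two nodes of $U$ are connected" are decreasing in $C_U$. Lemma 1 with $X=U$ and $Y=R\setminus U$ therefore gives
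$$\Pr(U\nleftrightarrow B\mid U\nleftrightarrow R\setminus U)\le\Pr(U\nleftrightarrow B\mid D)=\prod_{i=1}^j\Pr\big(u_i\nleftrightarrow B\mid D,\ \{u_1,\dots,u_{i-1}\}\nleftrightarrow B\big).$$

The condition in the $i$th factor is the intersection of $\{u_i\nleftrightarrow R\setminus\{u_i\}\}$ with the event
$$\{u_l\nleftrightarrow R\setminus\{u_i,u_l\}\text{ for all }l\ne i\}\cap\{u_l\nleftrightarrow B\text{ for all }l<i\}.$$
This event is decreasing in $C_{R\setminus\{u_i\}}$, while $\{u_i\nleftrightarrow B\}$ is decreasing in $C_{\{u_i\}}$. By Lemma 1, they have nonpositive covariance given $u_i\nleftrightarrow R\setminus\{u_i\}$. Hence the $i$th factor is at most
$$\Pr(u_i\nleftrightarrow B\mid u_i\nleftrightarrow R\setminus\{u_i\})\le1-b(u_i).\qquad\blacksquare$$

**Theorem 1.** *For every network with independent failures and every terminal set $R$, there are symmetric weights $w_{uv}\in[0,1]$ on pairs of distinct terminals such that*
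$$\sum_{u\ne v}w_{uv}\ge\theta_v\qquad\text{for all }v\in R, \tag{2}$$
$$\sum_{u\in U,\ v\in R\setminus U}w_{uv}\le(r+2)\ln\frac1{\Pr(U\nleftrightarrow R\setminus U)}\qquad\text{for all }U\subseteq R. \tag{3}$$

*Proof.* By continuity and compactness, we may assume that all failure probabilities are positive. We induct on $|R|$, the case $|R|\le1$ being trivial. Fix $v\in R$ and put $R'=R\setminus\{v\}$. The plan is to explore the cluster of $v$, delete what has been explored, and stop before the deletion does much harm to the other terminals.

*Step 1: the exploration.* Start with $B_0=\{v\}$. At each step, reveal the first unrevealed component, in a fixed order, that meets $B_t$. If it works, add its nodes to obtain $B_{t+1}$. Otherwise put $B_{t+1}=B_t$.

Let $\mathcal F_t$ be the history. Let $G_t$ be the network on $V$ with *all* revealed components deleted, including the working ones. Given $\mathcal F_t$, the components of $G_t$ still fail independently with their original probabilities.

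Let $b_t(u)$ be the quantity of Lemma 2 for the network $G_t$, the terminals $R'$ and the set $B_t$. Write $b_t(U)=\sum_{u\in U}b_t(u)$. Stop at the first time $\tau$ at which $b_\tau(R')\ge1$ or no unrevealed component meets $B_\tau$. We claim that
$$b_\tau(R')\le r+1. \tag{4}$$

Initially $b_0(R')\le1$, because the events defining the $b_0(u)$ are disjoint. Suppose that $t<\tau$, so that $B_t\cap R'=\emptyset$, and let $e$ be the next component. For $u\in R'\setminus B_{t+1}$, split the event defining $b_{t+1}(u)$ in two.

- The cluster of $u$ in $G_{t+1}$ misses $e$. It is then also the cluster of $u$ in $G_t$, and it meets $B_t$. This part has probability at most $b_t(u)$.
- The cluster contains some $z\in e$. For fixed $z$ these events are disjoint as $u$ varies, so they contribute at most $1$ in total.

If $z\in R'\cap B_{t+1}$, the events of the second kind for $z$ are empty, and $z$ contributes $b_{t+1}(z)=1$ instead. Thus $b_{t+1}(R')\le b_t(R')+r$, which proves (4).

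*Step 2: the weights and their degrees.* For each outcome of the exploration, take weights $w'$ for $(G_\tau,R')$ from the induction hypothesis. Define
$$w_{vu}=\mathbb E\,b_\tau(u),\qquad w_{uu'}=\mathbb E\,w'_{uu'}\qquad(u,u'\in R').$$

If $b_\tau(R')<1$, then $B_\tau$ is the whole cluster of $v$ and contains no other terminal. Hence $\theta_v\le\mathbb E\,b_\tau(R')$, which is (2) at $v$.

Now suppose that $u\in R'$ is connected in $G$ to another node of $R$. In $G_\tau$, either $u$ is connected to another node of $R'$, or it is not and its cluster meets $B_\tau$. Therefore
$$\theta_u\le\mathbb E\big[\Pr\nolimits_{G_\tau}(u\leftrightarrow R'\setminus\{u\})+b_\tau(u)\big],$$
and (2) at $u$ follows from the induction hypothesis.

*Step 3: the cuts.* By symmetry assume $v\notin U$, and put $W=R'\setminus U$. Define
$$M_t=\Pr(U\nleftrightarrow W\cup\{v\}\mid\mathcal F_t),\qquad q_t=\Pr\nolimits_{G_t}(U\nleftrightarrow W).$$
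The revealed working components lie inside $B_t$ and connect it. Consequently
$$M_t=\Pr\nolimits_{G_t}(U\nleftrightarrow W\cup B_t)\le q_t .$$

The process $M_t$ is a martingale. The process $q_t$ is positive and nondecreasing. Moreover $q_{t+1}$ is determined by $\mathcal F_t$, since the next component is deleted whatever its state.

Consider $Z_t=\ln q_t+M_t/q_t$, a potential of Azéma–Yor type [7]. The function $q\mapsto\ln q+M/q$ is nondecreasing for $q\ge M$. So on $\{t<\tau\}$,
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]=\ln q_{t+1}+M_t/q_{t+1}\ge Z_t .$$
For the same reason, $Z_0\ge\ln M_0+1$. Optional stopping at the bounded time $\tau$ gives
$$\ln\frac1{M_0}\ge\mathbb E\ln\frac1{q_\tau}+\mathbb E\Big[1-\frac{M_\tau}{q_\tau}\Big]. \tag{5}$$

The ratio $M_\tau/q_\tau$ equals $\Pr_{G_\tau}(U\nleftrightarrow B_\tau\mid U\nleftrightarrow W)$. Lemma 2 and (4) give
$$1-\frac{M_\tau}{q_\tau}\ge1-e^{-b_\tau(U)}\ge\frac{b_\tau(U)}{1+b_\tau(U)}\ge\frac{b_\tau(U)}{r+2}.$$
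By induction, $(r+2)\ln(1/q_\tau)$ is at least the $w'$-weight between $U$ and $W$. Substituting both bounds into (5) proves (3). $\blacksquare$

### B. Rarely Connected Terminals

Theorem 1 says little about a terminal with small $\theta_v$. We show that many such terminals are unlikely to be serviced together. The method of cutting a cluster into disjoint pieces and applying BK is that of Hutchcroft [8]; see also [9].

**Lemma 3.** *Let $A\subseteq R$ satisfy $\theta_v\le1/(8r)$ for all $v\in A$. Then $A$ lies in one cluster with probability at most $e^{1-|A|/r}$.*

*Proof.* Put $a=|A|$. We may assume $a\ge2$. Suppose that $A$ lies in one cluster. Take a spanning tree of the incidence graph of that cluster's nodes and working components. Root it at a node, and mark the nodes of $A$.

While at least two marks remain, choose a deepest vertex $z$ whose subtree has at least two marks. Each child subtree has at most one. Record the tree path between two marks in the subtree of $z$. If $z$ is a node, erase these two marks. If $z$ is a component, erase all marks in its subtree, of which there are at most $r-1$.

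Afterwards, no component on the recorded path has a mark below it. Later paths therefore avoid these components. Each round erases at most $r$ marks, so at least $j=\lceil(a-1)/r\rceil$ paths are recorded.

Taking one endpoint from each of $j$ paths gives distinct nodes $v\in A$ whose events $\{v\leftrightarrow R\setminus\{v\}\}$ occur disjointly. By BK and a union bound, the probability is at most
$$\binom aj(8r)^{-j}\le(1+1/r)^a\,8^{-j}\le e^{a/r-2j}\le e^{1-a/r}.\qquad\blacksquare$$

**Note:** For $r=2$ and $|R|=k$, these results give
$$\Pr(R\text{ lies in one cluster})\cdot\Pr(R\text{ meets }k\text{ clusters})\le e^{1-k/256}. \tag{6}$$
Indeed, some cut carries half of the total weight, so by (2) and (3) the second factor is at most $\exp(-\sum_v\theta_v/16)$. Lemma 3, applied to the terminals with $\theta_v\le1/16$, bounds the first factor.

### C. From Cuts to Information

**Lemma 4.** *Let $R\subseteq V_D$ with $|R|\ge2$, and let $T\subseteq V_D$ be jointly distributed with $S$. Put $\delta_v=\min_{u\in R\setminus\{v\}}d(u,v)$ and $\varepsilon_v=\Pr(v\in S\triangle T)$. Then*
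$$\sum_{v\in R}\delta_v\le300r^2\Big(1+\mathrm{MI}(S;T)+\sum_{v\in R}\varepsilon_v\Big).$$

*Proof.* Let $v^*$ minimize $\Pr(v\in S)$ over $R$. Put
$$R_1=\{v\in R\setminus\{v^*\}:\varepsilon_v\le\delta_v/4\}.$$
The nodes outside $R_1$ contribute at most $1+4\sum_{v\in R}\varepsilon_v$.

For distinct $u,v\in R$ we have $d(u,v)\ge(\delta_u+\delta_v)/2$. For $v\ne v^*$ we have $\delta_v\le d(v,v^*)\le2\Pr(v\in S)$. Hence, for $v\in R_1$ and $u\in R_1\setminus\{v\}$,
$$\Pr(v\in T)\ge\frac{\delta_v}4,\qquad\Pr(|T\cap\{u,v\}|=1)\ge\frac{\delta_u+\delta_v}4. \tag{7}$$

For a fixed $A\subseteq V_D$, define the smoothed description length
$$c(A)=-\ln\mathbb E\,2^{-|(S\triangle A)\cap R_1|},$$
and let $K=\mathbb E\,c(T)$. The Gibbs variational inequality states that $-\ln\mathbb E_Pe^{-g}\le\mathrm{KL}(P'\|P)+\mathbb E_{P'}g$. Apply it with $P$ the law of $S$ and $P'$ its law given $T=A$. Averaging over $A$ gives
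$$K\le\mathrm{MI}(S;T)+\sum_{v\in R}\varepsilon_v. \tag{8}$$

Define $\theta_v$ using the terminal set $R_1$, and let $L=\{v\in R_1:\theta_v\le1/(8r)\}$.

*Nodes of $R_1\setminus L$.* Attach to each $v\in R_1$ a new leaf, by a link that fails with probability $1/2$. The leaf of $v$ is connected to another new leaf with probability at least $\theta_v/4$. Apply Theorem 1 with the leaves as terminals, and index the weights by $R_1$.

Fix $A$, and suppose that the new links at all nodes of $(S\triangle A)\cap R_1$ fail. This has probability $e^{-c(A)}$. Every leaf of $R_1\cap A$ is then isolated or connected to $s$, and no leaf of $R_1\setminus A$ is connected to $s$. The two groups of leaves are therefore disconnected. By (3), the weight between them is at most $(r+2)c(A)$.

Take $A=T$ and average. By (7) and (2),
$$(r+2)K\ge\sum_{\{u,v\}}w_{uv}\frac{\delta_u+\delta_v}4\ge\frac1{16}\sum_{v\in R_1}\delta_v\theta_v .$$
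Thus $\sum_{v\in R_1\setminus L}\delta_v\le128r(r+2)K\le256r^2K$.

*Nodes of $L$.* Fix $A$ and put $a=|A\cap L|$. All serviced nodes lie in the cluster of $s$, so Lemma 3 gives
$$e^{-c(A)}\le\mathbb E\,2^{-|(A\cap L)\setminus S|}=2^{-a}\sum_{A'\subseteq A\cap L}\Pr(A'\subseteq S)\le e\Big(\frac{1+e^{-1/r}}2\Big)^a\le e^{1-a/(3r)}.$$
The last step uses $1-e^{-1/r}\ge1/(r+1)\ge2/(3r)$. Hence $|A\cap L|\le3r(c(A)+1)$. By (7),
$$\sum_{v\in L}\delta_v\le4\,\mathbb E|T\cap L|\le12r(K+1).$$

Adding the three contributions and using (8) proves the lemma. $\blacksquare$

Let $v_0,\dots,v_k$ be independent uniform demand nodes, with $k\ge1$, and put
$$\nu(k)=\mathbb E\min_{1\le i\le k}d(v_0,v_i).$$

**Lemma 5.** *If a reference map has error $\varepsilon$ and cost $m$, then*
$$\nu(k)\le300r^2\Big(\varepsilon+\frac{m+1}{k+1}\Big).$$

*Proof.* By exchangeability,
$$(k+1)\nu(k)=\mathbb E\sum_{i=0}^k\min_{j\ne i}d(v_i,v_j).$$
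Repeated nodes contribute zero. So the sum is either zero or bounded by the sum in Lemma 4 for $R=\{v_0,\dots,v_k\}$. Finally, $\mathbb E\sum_{v\in R}\varepsilon_v\le(k+1)\varepsilon$. $\blacksquare$

### D. Results

We now let the scenario be unknown. To select it we use a standard MDL argument, in the manner of Barron and Cover [3].

**Lemma 6.** *Let random variables $X_o$ and constants $\lambda_o$ satisfy $\mathbb E e^{-X_o}\le e^{-\lambda_o}$. If $\hat o$ minimizes $X_o+\ln(1/p(o))$, then for every $o$,*
$$\mathbb E\lambda_{\hat o}\le\mathbb EX_o+\ln(1/p(o)).$$

*Proof.* We have
$$\mathbb E\big[p(\hat o)e^{\lambda_{\hat o}-X_{\hat o}}\big]\le\sum_op(o)\,\mathbb Ee^{\lambda_o-X_o}\le1 .$$
Jensen's inequality gives $\mathbb E\lambda_{\hat o}\le\mathbb E[X_{\hat o}+\ln(1/p(\hat o))]$. Now use the minimality of $\hat o$. $\blacksquare$

**Theorem 2.** *For every network, every reference map with error $\varepsilon$ and cost $m$, and every $k\ge1$, NearestProbeMap satisfies*
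$$\operatorname{err}(\hat S)\le601r^2\Big(\varepsilon+\frac{m+1}k\Big)+\frac{2H(p)}k .$$

*Proof.* Write $\nu_o$ for $\nu$ in scenario $o$. The error and cost of a reference map are the averages of their values in each scenario. Lemma 5 therefore gives
$$\sum_op(o)\nu_o(k)\le300r^2\Big(\varepsilon+\frac{m+1}{k+1}\Big). \tag{9}$$

In forming $T_o$, the probe that a node copies is chosen independently of the actual failures. By (1), when the true scenario is $o$, the expected error of $T_o$ is at most $\nu_o(k)+2/k$.

Now condition on everything except the last $k$ probes, and put $\alpha_o=|T_o\triangle S|/n$. Then $X_o\sim\mathrm{Bin}(k,\alpha_o)$, so $\mathbb Ee^{-X_o}\le e^{-k\alpha_o/2}$. Lemma 6, applied with the true scenario $o$, gives
$$\mathbb E\alpha_{\hat o}\le2\alpha_o+\frac2k\ln\frac1{p(o)}.$$
Removing the conditioning,
$$\operatorname{err}(\hat S)\le2\sum_op(o)\nu_o(k)+\frac{4+2H(p)}k. \tag{10}$$
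Combine this with (9), using $4\le r^2$. $\blacksquare$

**Corollary.** *Consider link failures and a single scenario.*

1. *If any procedure attains error $\varepsilon>0$ with $j$ adaptive yes/no questions, then NearestProbeMap attains error $O(\varepsilon)$ with $O((j+1)/\varepsilon)$ random probes.*
2. *Let $\beta_i$ be the Bayes-optimal error with $i$ two-sided probes, and let $\bar\beta$ be the mean of $\beta_0,\dots,\beta_k$. Then NearestProbeMap has error $O(h(\bar\beta)+1/k)$, where $h$ is the binary entropy function.*

*Proof.* The first part follows from Theorem 2 and $m\le j\ln2$.

For the second, repeat the proof of Lemma 5, applying Lemma 4 to each $R$ with $T=S\cap R$. This gives $\nu(k)=O((1+H_{k+1})/(k+1))$, where $H_{k+1}$ is the entropy of the answers to $k+1$ probes given their positions. By the chain rule, Fano's inequality and concavity,
$$H_{k+1}\le\sum_{i=0}^kh(\beta_i)\le(k+1)h(\bar\beta).$$
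Now use (10). $\blacksquare$

**Theorem 3.** *There is an algorithm that takes $\varepsilon\in(0,1/2]$ and one-sided probes at a known rate $\gamma$, runs in time polynomial in the input size and $1/\varepsilon$, and has the following guarantee. If some reference map has error at most $\varepsilon$ and cost $m$, and*
$$\gamma n\ge\frac{100}\varepsilon\Big((m+1)\ln\frac1\varepsilon+H(p)\Big),$$
*then the output has error $O(r^2\varepsilon)$.*

*Proof.* Put $g=1-\sqrt{1-\gamma}$, so that $\gamma/2\le g\le\gamma$. Independently place each report in both $Q_1$ and $Q_2$ with probability $g^2/\gamma$, and otherwise in one of the two, chosen uniformly. Given $S$, the sets $Q_1$ and $Q_2$ are independent samples of $S$ at rate $g$.

Compute $\hat d_o$ with $\eta=\varepsilon$, and set
$$\ell=\lceil24\ln(1/\varepsilon)/g\rceil\le50\ln(1/\varepsilon)/\gamma .$$
The hypothesis gives $n/(2\ell)\ge(m+1)/\varepsilon\ge2$. Let $N_o(v)$ consist of the $\ell$ demand nodes nearest to $v$ under $\hat d_o$, and define
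$$T_o=\{v:|N_o(v)\cap Q_1|\ge g\ell/2\}.$$
The algorithm returns the $T_o$ that minimizes
$$\ln(1/p(o))+g|T_o|/4+|Q_2\setminus T_o| .$$

*The true scenario.* Condition on the true scenario being $o$. Let $\rho(v)$ be the $\ell$th smallest value of $d_o(v,\cdot)$, and put $z=\lfloor n/(2\ell)\rfloor$. With probability at least $1/2$, none of $z$ uniform demand nodes is at distance less than $\rho(v)$ from $v$. So the average of $\rho(v)$ is at most $2\nu_o(z)$.

By (1), the expected fraction of $N_o(v)$ whose status differs from that of $v$ is at most $\rho(v)+2\varepsilon$. This fraction exceeds $1/4$ with probability at most $4\rho(v)+8\varepsilon$. When it does not, the Chernoff bounds show that $T_o$ misclassifies $v$ with probability at most $e^{-g\ell/24}\le\varepsilon$.

Thus $T_o$ has error at most $8\nu_o(z)+9\varepsilon$. Since $z+1\ge(m+1)/\varepsilon$, inequality (9) shows that the average of this bound over $o$ is $O(r^2\varepsilon)$.

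*Selection.* Condition on everything except $Q_2$. Put $a_o=|S\setminus T_o|$ and $a'_o=|T_o\setminus S|$. Up to the common constant $g|S|/4$, the objective equals $X_o+\ln(1/p(o))$, where
$$X_o=g(a'_o-a_o)/4+\mathrm{Bin}(a_o,g).$$
We have $\mathbb Ee^{-X_o}\le e^{-g(a_o+a'_o)/4}$ and $\mathbb EX_o\le g(a_o+a'_o)$. By Lemma 6, the output has error at most four times that of the true scenario's map, plus $4H(p)/(gn)$. The last term is at most $\varepsilon$. $\blacksquare$

### E. Case Studies

**Each term of Theorem 2 is necessary.** The following bounds hold for every estimator that uses $k\ge2$ two-sided probes, whatever its running time. Each network is a star centered at a supply node.

- *The term $m/k$.* Take $k$ demand nodes. Let $j\le k$ links fail with probability $1/2$, and let the others never fail. The map $T=S$ has error zero and cost $j\ln2$. Each node goes unprobed with probability at least $1/4$, so every estimator has error at least $j/(8k)$.
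- *The term $H(p)/k$.* Regard the $2^j$ outcomes of the same star as separate scenarios. Then $m=\varepsilon=0$ and $H(p)=j\ln2$, and the lower bound is unchanged.
- *The term $\varepsilon$.* Take $n\ge2k$ links, each failing with probability $\varepsilon\le1/2$. The map $T=V_D$ has cost zero and error $\varepsilon$. Every estimator has error at least $\varepsilon/2$.

**Large components defeat nearest neighbors.** Let $N=2^j\ge4$. Index the transshipment nodes by $x\in\mathbb F_2^j$ and the demand nodes by nonzero $a\in\mathbb F_2^j$. Link each $x$ to the supply and to every $a$ with $a\cdot x=1$. Only transshipment nodes can fail, and each works with probability $1/N$. Then $r=\Theta(N)$ and $H(S)\le1+\ln N$.

With probability at least $1/e$, exactly one $x$ works. Any two distinct demand nodes are therefore at distance at least $1/(2e)$, and NearestProbeMap has constant error at $k=N/4$. So for this algorithm the factor $r^2$ cannot be replaced by $o(r/\log r)$. In particular, low entropy and positive correlations alone do not imply the network-independent bound that holds for link failures.

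## V. Related Work

**Infrastructure and Epidemic Inference:** The model is that of Rodríguez et al. [1], who build on the point-probe formulation of Adhikari et al. [10]. Mishra, Adiga and Vullikanti [11] study maximum-likelihood reconstruction of outbreaks from group tests. The theory in these papers concerns the optimization of a cost function. Our bounds concern the error of the reconstructed map.

**Detection Sets and Learning on Graphs:** Kleinberg [12] showed that random nodes detect large disconnections caused by a bounded number of failures. Anand et al. [13] extend this to directed graphs through a VC-dimension bound linear in that number. Minimum-cut predictors [14] and random-spanning-tree predictors [15] have guarantees in terms of the size or the resistance weight of the cut. Our bound instead depends on the network only through $r$ and the distribution of the serviced set in each scenario. Cover and Hart [16] compare the nearest-neighbor rule with the Bayes risk as the sample size tends to infinity, whereas Theorem 2 gives a rate that is uniform over all networks.

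**Percolation and Reliability:** Lemmas 1 and 2 come from, or adapt, [5] and [6]. Gladkov and Zimin [9] proved that independent links cannot simulate a failing node of degree three or four, and Gladkov [17] obtained stronger three-terminal inequalities. Inequality (6) is a version for any number of terminals, with exponential decay. Feng, Fu and Guo [18] recently gave an approximation scheme for two-terminal reliability. The posterior here conditions on many connections and disconnections at once, and our algorithm does not approximate it.

**Splitting Off and Sparsifiers:** Theorem 1 is modeled on Mader's splitting-off theorem [19] and Moitra's vertex sparsifiers [20], which remove non-terminal nodes from deterministic networks. Here the role of cut capacity is played by the negative logarithm of a disconnection probability. Our lower bound (2) concerns only cuts around single terminals, which is all that Lemma 4 needs.

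## VI. Conclusions

Under independent link failures, every outage that has a short approximate description can be mapped efficiently from random connectivity probes, at the optimal rate $O(\varepsilon+(m+1)/k)$. The reason is that a short description forces most demand nodes to have a nearly identical partner among the probes.

We have not optimized the constants. The results assume known failure probabilities and undirected connectivity, and they do not cover the limit on path length used in the experiments of [1]. It remains open whether the factor $\ln(1/\varepsilon)$ in Theorem 3 can be removed, and whether $r^2$ can be replaced by $r$.

## Appendix: Proof of Lemma 1

We follow the Markov chain argument of [5]. For a set $K$ of components, let $X[K]$ consist of $X$ and all nodes of components in $K$. Define $Y[K]$ likewise.

The event $\{C_X=K\}$ depends only on the components that meet $X[K]$. If $X[K]\cap Y=\emptyset$, then given this event, $C_Y$ is distributed as in the network with those components deleted. The same holds with $X$ and $Y$ exchanged.

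Let $\zeta_1,\xi_1,\zeta_2,\xi_2,\dots$ be independent samples of the set of working components, and put $K_0=\emptyset$. For $i\ge1$:

- let $L_i$ be $C_Y$ computed in $\zeta_i$ after deleting the components that meet $X[K_{i-1}]$;
- let $K_i$ be $C_X$ computed in $\xi_i$ after deleting the components that meet $Y[L_i]$.

Then $(K_i,L_i)$ is a Gibbs sampler for the law of $(C_X,C_Y)$ given $X\nleftrightarrow Y$. It forgets its past whenever $\zeta_i$ is empty, which has a fixed positive probability. It therefore converges to that law.

By induction, $K_i$ is nondecreasing in the $\xi$'s and nonincreasing in the $\zeta$'s, and the reverse holds for $L_i$. The two functions in the lemma, evaluated at $(K_i,L_i)$, are thus monotone in the same direction in each of a family of independent bits. Harris's inequality shows that their covariance is nonnegative. Letting $i\to\infty$ completes the proof. $\blacksquare$
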